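# The Loss of an Early-Stopped Classifier Is a Density Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao et al. aim their targeted attack at low-loss samples, on the ground that such samples lie where their class is dense. We ask whether the density itself can be read from the loss. For kernel classifiers trained with softmax cross-entropy on disjoint class manifolds, we prove that after $t$ steps of size $\eta$,

$$\text{loss}(x)\approx\frac{\bar\mu(x)}{\eta t\,p(x)}$$

uniformly in $x$. Here $p$ is the data density and $\bar\mu$ does not depend on $p$. The law requires a positivity condition, which we verify for Laplace kernels of small fixed bandwidth on arbitrary closed manifolds and for ReLU neural tangent kernels on symmetric ones. Inverting the law gives a density estimator. Its error is of order $(\log t)^{-1/2}$ under constant-step SGD, and this is sharp. With geometrically growing steps it attains the minimax rate. In contrast, if the maximum-margin classifier has non-constant margin on a class, the easiest samples approach a set that does not depend on the density.

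## 1 Introduction

The Easy Sample Matching Attack of Gao et al. [1] moves an input towards *High-Sample-Density-Regions* (HSDR) of the target class. To locate them, it selects samples with small loss and small gradient norm under an early-stopped model. The supporting theorem bounds the local risk from above by a quantity that improves with density. It therefore says that dense regions are easy, whereas the selection rule needs easy samples to be dense.

This raises a basic question: *what function of the density is the loss?* It is not clear that there should be one. With noiseless labels, the Bayes posterior is 0 or 1 whatever the density. The population maximum-margin classifier also depends only on the supports of the classes.

**Findings and arguments.** The density appears in the second-order term of the logits. Suppose that the population maximum-margin classifier gives every point the same margin. Training then raises all margins by about $\log t$. After subtracting this common drift, what remains is, up to a vanishing perturbation, gradient descent on a Kullback–Leibler density-ratio objective, run for time $\log t$. So selecting easy samples is itself a form of nonparametric density estimation.

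**Related works.** Basri et al. [2] related density to learning speed for the squared loss, with proofs for piecewise constant densities on the circle. Kim and Kim [3] proved that an under-fitted autoencoder gives clustered inliers smaller loss than well-separated outliers. Neither result recovers the density. Logits have also been interpreted as unnormalized log-densities [4, 5], but these works add a generative objective to make the interpretation accurate.

The closest result is due to Soudry et al. [6]; see also [7]. They write the iterate as $\log t$ times the maximum-margin solution plus a residual. For a fixed nondegenerate dataset, they show that $t$ times the loss of a support vector tends to a multiple of its dual coefficient. We borrow this decomposition but subtract the *population* solution. This gives bounds that are uniform over the input space and hold as the sample size grows. Growing step sizes were used to speed up margin maximization in [8].

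Our positivity condition is a population version of support vector proliferation [9, 10] and resembles neural collapse [11]. The density-ratio objective is that of Nguyen, Wainwright and Jordan [12], although here no reference sample is supplied. Our analysis of it follows the early-stopping method of [13].

Our contributions are as follows:

- We prove that cross-entropy training recovers the density uniformly and can attain the minimax $L^2$ rate. We also prove that the dependence on training time is sharp (Section 2.1). We know of no earlier consistency theorem of this kind.
- We verify the positivity condition in two settings and determine the leading behaviour of the loss without it (Section 2.2).
- We derive a guarantee for anchor screening, an asymptotic formula for the local risk, and agreement between different models (Section 3).

## 2 Main conclusions

The classes $M_1,\dots,M_K\subset\mathbb R^D$ are disjoint, compact, smooth $d$-dimensional submanifolds without boundary, with union $M$. The label is $y(x)=j$ on $M_j$. The inputs $x_1,\dots,x_n$ are i.i.d. with density $p$ with respect to volume on $M$.

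The logits are $f_c(x)=\langle w_c,\Phi(x)\rangle$ for a fixed feature map with kernel $k$. This includes networks in the neural tangent kernel (NTK) limit. On $Z=\{(x,c):x\in M,\ c\ne y(x)\}$, which consists of $K-1$ copies of $M$, define the margins and the softmax cross-entropy loss by

$$m(x,c)=f_{y(x)}(x)-f_c(x),\qquad \ell(x)=\log\Big(1+\sum_{c\neq y(x)}e^{-m(x,c)}\Big).$$

The margin functions form the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of

$$G\big((x,c),(x',c')\big)=\langle \mathbf e_{y(x)}-\mathbf e_c,\ \mathbf e_{y(x')}-\mathbf e_{c'}\rangle\,k(x,x').$$

From now on, unmarked norms and inner products are those of $\mathcal H$. The population maximum-margin function is $m^*=\arg\min\{\|m\|:m\ge1\text{ on }Z\}$.

**Assumption 1 (Sobolev kernel).** The RKHS of $k$ on $M$ is the Sobolev space $H^a(M)$ for some $a>d/2$.

Then $\mathcal H=H^a(Z)$, with equivalent norms. The Laplace kernel $e^{-|x-x'|/h}$ has RKHS $H^{(D+1)/2}(\mathbb R^D)$, so by the trace theorem it satisfies the assumption with $a=(d+1)/2$. On the unit sphere, the NTK of a fully connected ReLU network with biases, of any depth, has the same RKHS as the Laplace kernel [14].

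**Assumption 2 (Positive equilibrium weight).** There is a strictly positive $\mu\in H^a(Z)$ such that $\int_Z G(z,z')\mu(z')\,dz'=1$ for all $z\in Z$.

Equivalently,

$$\langle 1,g\rangle=\int_Z g\mu\qquad\text{for all }g\in\mathcal H.\tag{1}$$

Hence $\langle 1,m-1\rangle\ge0$ whenever $m\ge1$. This gives $m^*\equiv1$, so every point is a support vector. Put $\bar\mu(x)=\sum_{c\ne y(x)}\mu(x,c)$. This weight depends on the kernel and the manifolds, but not on $p$.

Training is SGD on the mean loss, started at $w=0$. Batches of a fixed size are drawn uniformly from the training set, independently at each step. Write $m_t,\ell_t$ for the margins and loss after $t$ steps.

**Definition 1 (Clock and loss-based density).** For step sizes $\eta_t$, set

$$s_0=0,\qquad s_{t+1}=s_t+\eta_te^{-s_t},\qquad \hat p_t(x)=\frac{\bar\mu(x)\,e^{-s_t}}{\ell_t(x)}.$$

We consider two schedules, both with $\eta\le1$.

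- **Constant:** $\eta_t=\eta$, with any batch size. Then $\eta\le e^{s_{t+1}}-e^{s_t}\le\eta+\eta^2e^{-s_t}$, so $e^{s_t}\sim\eta t$.
- **Geometric:** $\eta_t=\eta e^{\eta t}$, with full batches. Then $s_t=\eta t$.

### 2.1 Reading the Density from the Loss

**Theorem 1 (Loss–density law).** *Under Assumptions 1 and 2, fix $\beta>0$ and $\delta\in(0,1)$. There are positive constants $C,\gamma,\eta_0,n_0$, depending only on the kernel, the manifolds, $\beta$ and $\delta$, with the following property. Let $\|\log p\|_{H^a}\le\beta$, $n\ge n_0$ and $\eta\le\eta_0$. For either schedule and any $t$ with*

$$1\le s_t\le\gamma\,n^{2a/(2a+d)},$$

*with probability at least $1-\delta$,*

$$\Big\|\log\frac{\hat p_t}{p}\Big\|_{L^2}\le C s_t^{-\frac12},\qquad \Big\|\log\frac{\hat p_t}{p}\Big\|_{\infty}\le Cs_t^{-\frac{2a-d}{4a}}.$$

*If $a>1$, then on the same event the gradients along $M$ satisfy*

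$$\|\nabla\log\hat p_t-\nabla\log p\|_{L^2}\le Cs_t^{-\frac{a-1}{2a}}.$$

**Remark.** For constant steps this is the law in the abstract. It remains valid until $\log(\eta t)$ is of order $n^{2a/(2a+d)}$. Geometric steps reach the end of the window in $O(n^{2a/(2a+d)})$ iterations. The $L^2$ error there is $O(n^{-a/(2a+d)})$, the classical minimax rate for densities of smoothness $a$ [15].

Some early stopping is necessary. For $K=2$, fixed $n$ and full-batch constant steps, $m_t/\log t$ converges to a finite combination of kernel sections [6]. By (1), this combination is not the constant $1$, so the error eventually diverges.

**Theorem 2 (The clock is sharp).** *Let $K=2$ and let Assumptions 1 and 2 hold. There are positive constants $\beta,C,\gamma,\eta_0,n_0$ with the following property. For $n\ge n_0$, $\eta\le\eta_0$, either schedule and $C\le s_t\le\gamma n^{2a/(2a+d)}$, some density with $\|\log p\|_{H^a}\le\beta$ gives*

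$$\|\log(\hat p_t/p)\|_{L^2}\ge C^{-1}s_t^{-1/2}$$

*with probability at least $1/2$.*

**Remark.** With abundant data, constant-step SGD thus takes $\exp(\Theta(\varepsilon^{-2}))$ steps to reach worst-case error $\varepsilon$. Geometric steps take $\Theta(\varepsilon^{-2})$.

### 2.2 When Easy Samples Are Dense

**Proposition 1.** *Assumption 2 holds in the following cases.*

*(a) The manifolds are arbitrary and $k(x,x')=e^{-|x-x'|/h}$, with $h$ below a threshold that depends only on the manifolds. Moreover, uniformly on $Z$,*

$$\mu=\frac{1+O(h)}{K I_dh^d},\qquad I_d=\int_{\mathbb R^d}e^{-|x|}\,dx.$$

*(b) There are two classes, each an orbit of the same compact group of orthogonal maps. The kernel is invariant under the group, satisfies Assumption 1, and is nonnegative on $M_1\times M_2$. In this case $\mu$ is constant on each class.*

**Remark.** In (a), the bandwidth stays fixed as $n$ and $t$ grow, so Theorem 1 resolves the density far below the scale $h$. Case (b) covers the ReLU NTK on two parallel latitudes of a sphere whose points have nonnegative inner products. Only the supports must be symmetric, not the density.

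The next theorem does not use Assumption 2.

**Theorem 3 (The exponent ignores the density).** *Under Assumption 1, fix a continuous positive density $p$ and use full batches with a sufficiently small constant step. As $n,t\to\infty$, at any relative speed,*

$$\sup_{x\in M}\left|\frac{-\log\ell_t(x)}{\log t}-\min_{c\ne y(x)}m^*(x,c)\right|\longrightarrow0\quad\text{in probability.}$$

**Remark.** Suppose $\min_c m^*(\cdot,c)$ is not constant on $M_j$. The easiest samples then approach its set of maximizers, which is a proper closed subset of $M_j$ independent of $p$. If $p$ is smallest on that set, the easiest samples are asymptotically the *least* dense. Appendix A.4 gives an example.

For $K=2$ and $k\ge0$, either this failure occurs on some class, or (1) holds with a nonnegative measure in place of $\mu$ (Appendix A.4). The remaining case, which we do not settle, is a measure that is nonnegative but has no strictly positive $H^a$ density.

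## 3 Consequences for Anchor Screening

As in [1], let $\rho_{(j,x_0,r)}$ be the number of class-$j$ samples in the ball $\mathcal B(x_0,r)$ divided by its volume. Let $R_{(j,x_0,r)}$ be their mean loss. The screening algorithm of [1] returns a subset of the $q$ lowest-loss samples of each class.

**Corollary 1.** *In the setting of Theorem 1, put $\varepsilon=Cs_t^{-(2a-d)/(4a)}$.*

*(i) With probability at least $1-\delta$, every anchor has $p/\bar\mu$ at least $e^{-2\varepsilon}$ times the $q$-th largest value of $p/\bar\mu$ among the samples of its class.*

*(ii) Fix $p$, $x_0\in M_j$ and $r>0$. As $n,s_t\to\infty$ inside the window, with probability at least $1-\delta-o(1)$,*

$$R_{(j,x_0,r)}\;\rho_{(j,x_0,r)}=(1+o(1))\,\frac{ne^{-s_t}}{\operatorname{vol}\mathcal B(x_0,r)}\int_{\mathcal B(x_0,r)\cap M_j}\bar\mu .$$

*Proof.* By Theorem 1, $\ell_t$ is everywhere within a factor $e^{\varepsilon}$ of $e^{-s_t}\bar\mu/p$. If an anchor violated (i), then $q$ samples would have strictly smaller loss. For (ii), sum over the samples in the ball and apply the law of large numbers. ∎

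The anchors therefore lie in HSDR: asymptotically at the modes in case (b) of Proposition 1, and within a factor $1+O(h)$ of the highest density in case (a).

Theorem 1 also describes how different models agree. In case (b) with $a>1$, the field $-\nabla\log\ell_t$ along a class converges in $L^2$ to $\nabla\log p$, whatever the kernel. For $d\ge2$, ReLU NTK models of different depths thus share their descent directions along the class, even when trained on independent samples.

## 4 Conclusion

Under a positivity condition, the loss of an early-stopped kernel classifier is inversely proportional to the data density, up to a geometric weight. This supplies the implication from easy to dense that anchor screening needs. When the maximum margin varies over a class, that implication fails. Our results assume fixed features and noiseless labels, and they describe the model on the class manifolds only. They do not by themselves bound attack success rates.

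# Supplementary Material

## A Proofs

We use the following standard facts on a closed $d$-manifold, for $a>d/2$. The space $H^a$ embeds in a Hölder space. Composition with a smooth function preserves bounded subsets of $H^a$. Finally,

$$\|g\|_\infty\le C\|g\|_{L^2}^{1-\frac d{2a}}\|g\|_{H^a}^{\frac d{2a}},\qquad \|g\|_{H^1}\le C\|g\|_{L^2}^{1-\frac1a}\|g\|_{H^a}^{\frac1a}\quad(a>1).\tag{2}$$

The constant $C$ may change from line to line.

### A.1 Proof of Theorem 1

For a function $g$ on $Z$, write

$$P_ng=\frac1n\sum_i\sum_{c\ne y(x_i)}g(x_i,c),\qquad Pg=\int_Zgp.$$

Let $L$ be the mean training loss, viewed as a function on $\mathcal H$. Put

$$\phi=\log(p/\mu),\qquad u_t=m_t-s_t,\qquad \Delta_t=u_t-\phi,\qquad \epsilon_t=s_{t+1}-s_t\le\eta .$$

The norm $\|\phi\|$ is bounded, and $p$ is bounded above and away from zero, uniformly over the admissible densities. Comparison with an integral gives

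$$\sum_{\tau\ge t}\epsilon_\tau e^{-s_\tau}\le3e^{-s_t}.\tag{3}$$

We first prove two lemmas.

**Lemma 1 (Removing the drift).** *Define*

$$F_t(u)=e^{s_t}L(s_t+u)+\int u\mu,\qquad J(u)=P_ne^{-u}+\int u\mu .$$

*Then $u_0=0$ and $u_{t+1}=u_t-\epsilon_t(\nabla F_t(u_t)+\xi_t)$, where $\xi_t$ has conditional mean zero and vanishes for full batches. Moreover, for all $u,g\in\mathcal H$,*

$$|\langle\nabla F_t(u)-\nabla J(u),g\rangle|\le K^{3/2}e^{2\|u\|_\infty}e^{-s_t}(P_ng^2)^{1/2},\tag{4}$$

$$\langle\nabla J(\phi),g\rangle=-(P_n-P)(e^{-\phi}g).\tag{5}$$

*Proof.* SGD on $w$ induces $m_{t+1}=m_t-\eta_t\nabla L_{B_t}(m_t)$, where $L_{B_t}$ is the batch loss. By (1), the gradient of $u\mapsto\int u\mu$ is the constant function $1$. Since $\eta_t=\epsilon_te^{s_t}$, the recursion holds with $\xi_t=e^{s_t}(\nabla L_{B_t}-\nabla L)(m_t)$.

Differentiation gives

$$\langle\nabla F_t(u),g\rangle=-P_n(\pi g)+\int g\mu,\qquad \pi(x,c)=\frac{e^{-u(x,c)}}{1+e^{-s_t}\sum_{c'}e^{-u(x,c')}}.$$

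The same formula holds for $J$ with $e^{-u}$ in place of $\pi$. Since $|\pi-e^{-u}|\le Ke^{2\|u\|_\infty}e^{-s_t}$, Cauchy–Schwarz gives (4). Equation (5) follows from $pe^{-\phi}=\mu$. ∎

Let $\lambda=n^{-2a/(2a+d)}$ and $|g|_\lambda^2=Pg^2+\lambda\|g\|^2$. Note that $|g|_\lambda\le C\|g\|$.

**Lemma 2 (Sampling error).** *For $n\ge n_0$, with probability at least $1-\delta/2$, every $g\in\mathcal H$ satisfies*

$$|\langle\nabla J(\phi),g\rangle|\le C\sqrt\lambda\,|g|_\lambda,\qquad \tfrac12|g|_\lambda^2-\lambda\|g\|^2\le P_ng^2\le\tfrac32|g|_\lambda^2 .$$

*Proof.* By (2), $\|g\|_\infty^2\le C\lambda^{-d/(2a)}|g|_\lambda^2=Cn\lambda|g|_\lambda^2$. Thus in the Hilbert space $(\mathcal H,|\cdot|_\lambda)$, evaluation at $z$ is represented by a vector $v_z$ with $|v_z|_\lambda^2\le Cn\lambda$.

Up to sign, the functional (5) is represented by the centered average of the $n$ independent vectors $\sum_ce^{-\phi(x_i,c)}v_{(x_i,c)}$. Its expected squared norm is at most $C\lambda$.

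The quadratic form $(P_n-P)g^2$ is represented by the centered average of the operators $\sum_cv_{(x_i,c)}\otimes v_{(x_i,c)}$. Its expected squared Hilbert–Schmidt norm is at most $Cn\lambda^2$, which tends to zero because $2a>d$.

Markov's inequality now gives the first bound and $|(P_n-P)g^2|\le\frac12|g|_\lambda^2$. ∎

*Proof of Theorem 1.* Fix a training set satisfying Lemma 2. Expectations below are over the batches, and $\mathbb E_\tau$ is conditional on the first $\tau$ steps.

By (4), there is a constant $A$ such that

$$\|\phi\|\le A,\qquad \|\nabla F_t(\phi)-\nabla J(\phi)\|\le Ae^{-s_t}.$$

Choose $\Lambda\ge A$ with $A^2+6A\Lambda+1\le\delta\Lambda^2/4$. From now on, $C$ may depend on $\Lambda$. The constants $\gamma$ and $\eta_0$ are chosen last, and decreasing them does not change $C$.

**Step 1: local estimates.** Let $u=\phi+\Delta$ with $\|\Delta\|\le\Lambda+1$, so that $\|u\|_\infty\le C$. At one sample, the Hessian of $F_t$ is $\operatorname{diag}(\pi)-e^{-s_t}\pi\pi^\top$. By Cauchy–Schwarz, it lies between $(1-e^{-s_t}\sum_c\pi_c)\operatorname{diag}(\pi)$ and $\operatorname{diag}(\pi)$. The prefactor equals $(1+e^{-s_t}\sum_ce^{-u_c})^{-1}\ge C^{-1}$.

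Hence, on this ball, the Hessian forms of $F_t$ and of $J$ in direction $g$ lie between $C^{-1}P_ng^2$ and $CP_ng^2$. Expand around $\phi$ and use (4), Lemma 2 and Young's inequality. This gives

$$\langle\nabla F_t(u),\Delta\rangle\ge C^{-1}|\Delta|_\lambda^2-C\lambda-Ae^{-s_t}\|\Delta\|,\tag{6}$$

$$|\langle\nabla F_t(u),g\rangle|\le C\big(|\Delta|_\lambda+\sqrt\lambda+e^{-s_t}\big)|g|_\lambda .\tag{7}$$

In the same way, for a suitable constant $C_1$, the function $V(u)=J(u)-J(\phi)+C_1\lambda$ satisfies

$$C^{-1}|\Delta|_\lambda^2\le V(u)\le C\big(|\Delta|_\lambda^2+\lambda\big).\tag{8}$$

When $u_t$ is in the ball, $\|\xi_t\|\le C$. The constant schedule has $\epsilon_t=\eta e^{-s_t}$, and the geometric schedule has $\xi_t=0$. In both cases,

$$\epsilon_t\|\xi_t\|^2\le C\eta e^{-s_t}.\tag{9}$$

For small $\eta_0$, every step taken from the ball has length at most $1$.

**Step 2: the iterates stay bounded.** Let $T$ be the first time with $\|\Delta_T\|>\Lambda$. For $\tau<T$, expand $\|\Delta_{\tau+1}\|^2$ using (6) and (9). By (7),

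$$\epsilon_\tau^2\|\nabla F_\tau(u_\tau)\|^2\le C\eta\epsilon_\tau\big(|\Delta_\tau|_\lambda^2+\lambda+e^{-s_\tau}\big).$$

For small $\eta_0$ we therefore obtain

$$\mathbb E_\tau\|\Delta_{\tau+1}\|^2\le\|\Delta_\tau\|^2+\epsilon_\tau\Big(-C^{-1}|\Delta_\tau|_\lambda^2+C\lambda+(2A\Lambda+C\eta)e^{-s_\tau}\Big).$$

Sum over $\tau<t\wedge T$, using (3) and $\lambda s_t\le\gamma$:

$$\mathbb E\|\Delta_{t\wedge T}\|^2+C^{-1}\,\mathbb E\sum_{\tau<t\wedge T}\epsilon_\tau|\Delta_\tau|_\lambda^2\le A^2+6A\Lambda+C(\gamma+\eta).\tag{10}$$

Choose $\gamma,\eta_0$ so that the last term is at most $1$. Markov's inequality then gives $\mathbb P(T\le t)\le\delta/4$.

**Step 3: the last iterate.** For $\tau<T$, (4) and (7) give $\langle\nabla J,\nabla F_\tau\rangle\ge\|\nabla F_\tau\|^2-Ce^{-s_\tau}$ at $u_\tau$. The Hessian bound and (9) then yield

$$\mathbb E_\tau J(u_{\tau+1})\le J(u_\tau)-\epsilon_\tau(1-C\eta)\|\nabla F_\tau(u_\tau)\|^2+C\epsilon_\tau e^{-s_\tau}.$$

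For small $\eta_0$ we may drop the middle term. Put $V_\tau=\mathbf 1_{\{\tau<T\}}V(u_\tau)$. Since $V\ge0$ on the ball of Step 1,

$$\mathbb EV_{\tau+1}\le\mathbb EV_\tau+C\epsilon_\tau e^{-s_\tau}.$$

By (3), $\mathbb EV_t\le\mathbb EV_\tau+Ce^{-s_\tau}$ for all $\tau<t$. Multiply by $\epsilon_\tau$ and sum over $\tau<t$. Using (3), (8) and (10), we get $s_t\,\mathbb EV_t\le C$. Since $V_t$ is also bounded, every $t$ with $\lambda s_t\le\gamma$ satisfies

$$\mathbb E\big[\mathbf 1_{\{t<T\}}|\Delta_t|_\lambda^2\big]\le\frac C{1+s_t}.\tag{11}$$

So with total probability at least $1-\delta$, we have $\|\Delta_t\|\le\Lambda$ and $\|\Delta_t\|_{L^2}\le Cs_t^{-1/2}$.

**Step 4: from margins to loss.** Write $\ell_t=\log(1+E)$, where

$$E=\frac{e^{-s_t}}p\sum_c\mu(\cdot,c)\,e^{-\Delta_t(\cdot,c)}\le Ce^{-s_t}.$$

Then

$$\log\frac{\hat p_t}p=-\log\sum_c\frac{\mu(\cdot,c)}{\bar\mu}e^{-\Delta_t(\cdot,c)}+\log\frac E{\log(1+E)}.\tag{12}$$

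The first term has absolute value at most $\max_c|\Delta_t(\cdot,c)|$. The second is a smooth function of $E$ that vanishes at $0$, so it is $O(e^{-s_t})$. This proves the $L^2$ bound. Both terms are bounded in $H^a$ by the composition property, and (2) gives the other two bounds. ∎

### A.2 Proof of Theorem 2

Here $Z=M$. The integral operator of $G$ on $L^2(M)$ has $j$-th eigenvalue of order $j^{-2a/d}$, by Assumption 1, the min–max principle and Weyl's law. So for a small $\theta>0$, to be chosen, it has an eigenvalue $\sigma$ with $\theta/(Cs_t)\le\sigma\le\theta/s_t$. Take an eigenfunction $\chi$ with $\|\chi\|=1$. Then

$$\int g\chi=\sigma\langle g,\chi\rangle\quad(g\in\mathcal H),\qquad\|\chi\|_{L^2}^2=\sigma .$$

Let $p=\mu e^\chi/N$ with $N=\int\mu e^\chi$. Then $|\log N|\le C$ and $\|\log p\|_{H^a}\le\beta$, with constants independent of $\theta$, $t$ and $n$. Since $\phi=\chi-\log N$, equation (1) gives $\langle\phi,\chi\rangle\ge1-C\sqrt\sigma\ge3/4$ for small $\theta$.

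Apply Appendix A.1 with $\delta=1/4$ and $\gamma\le\theta$, so that $|\chi|_\lambda^2\le C\theta/s_t$. Condition on the event of Lemma 2. For $\tau<T$, Jensen's inequality gives $\mathbb E_\tau\langle\xi_\tau,\chi\rangle^2\le CP_n\chi^2\le C|\chi|_\lambda^2$. In the constant schedule $\sum_\tau\epsilon_\tau^2\le3$, and in the geometric schedule there is no noise. Summing the recursion of Lemma 1 and using (7) and (11),

$$\mathbb E|\langle u_{t\wedge T},\chi\rangle|\le C|\chi|_\lambda\Big(1+\sum_{\tau<t}\epsilon_\tau\big((1+s_\tau)^{-1/2}+\sqrt\lambda\big)\Big)\le C|\chi|_\lambda\sqrt{s_t}\le C\sqrt\theta .$$

Fix $\theta$ so that the right side is at most $1/16$. With total probability at least $1/2$, we have $T>t$ and $|\langle u_t,\chi\rangle|\le1/4$. Then $|\langle\Delta_t,\chi\rangle|\ge1/2$, and

$$\sqrt\sigma\,\|\Delta_t\|_{L^2}\ge\Big|\int\Delta_t\chi\Big|\ge\frac\sigma2 .$$

By (12), $\log(\hat p_t/p)=\Delta_t+O(e^{-s_t})$. The claim follows once $s_t$ exceeds a constant. ∎

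### A.3 Proof of Proposition 1

**(a)** Let $T_h\nu(x)=\int_Me^{-|x-x'|/h}\nu(x')\,dx'$ and $a=(d+1)/2$. The operator $T_h:H^{-a}\to H^a$ is the Riesz isomorphism of the RKHS. Expansions like the following appear in the theory of magnitude of metric spaces [16]. We prove the form we need.

**Lemma 3.** *If $v$ is smooth on $M$, then $T_h^{-1}v$ is smooth and $I_dh^d\,T_h^{-1}v=v+O(h)$ uniformly as $h\to0$.*

*Proof.* We first construct an approximate solution. Use a smooth cutoff to split the integral at a small fixed geodesic distance from $x$. The outer part is exponentially small in $1/h$, with all its derivatives. In the inner part, substitute $x'=\exp_x(hr\omega)$ with $|\omega|=1$. Then $|x-x'|=hr\,g(x,hr,\omega)$, where $g\ge1/2$ is smooth and $g(x,0,\omega)=1$. The inner part of $h^{-d}T_h\nu(x)$ becomes

$$\iint e^{-r g(x,hr,\omega)}\,\nu(\exp_x(hr\omega))\,W(x,hr,\omega)\,r^{d-1}\,dr\,d\omega ,$$

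where $W$ contains the Jacobian and the cutoff, and $W(x,0,\omega)=1$.

For smooth $\nu$, this expression is smooth in $(x,h)\in M\times[0,1]$ and equals $I_d\nu(x)$ at $h=0$. Expanding in $h$ and solving order by order gives smooth functions $v_0=v,v_1,v_2,\dots$ such that, for each $N$,

$$(I_dh^d)^{-1}T_h\sum_{i<N}h^iv_i=v+O(h^N)\quad\text{in every Sobolev norm.}\tag{13}$$

Next we bound $T_h^{-1}$ polynomially in $1/h$. The Fourier transform of $e^{-|x|/h}$ on $\mathbb R^D$ is a constant times $h^D(1+h^2|\zeta|^2)^{-(D+1)/2}$. So for $h\le1$ we have $T_h\succeq h^DT_1$ as quadratic forms, and

$$\|T_h^{-1}v\|_{H^{-a}}\le Ch^{-D}\|v\|_{H^a}.\tag{14}$$

We use the following standard fact about pseudohomogeneous kernels [17]. For a positive odd integer $j$ and smooth $b$, the kernel $|x-x'|^jb(x,x')$ defines a pseudodifferential operator of order $-d-j$ on $M$. Its norm from $H^\alpha$ to $H^{\alpha+d+j}$ is controlled by finitely many derivatives of $b$. It is elliptic when $b\equiv1$.

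Write $e^{-r}=-r+b_0(r^2)+r^3b_1(r^2)$, with $b_0,b_1$ smooth and all their derivatives polynomially bounded. For instance, take $b_1(r^2)$ to be $(r-\sinh r)/r^3$ times a cutoff equal to $1$ near zero. Then $T_h=h^{-1}Q+S_h$. Here $Q$ has kernel $-|x-x'|$ and is elliptic of order $-2a$, while $S_h:H^\alpha\to H^{\alpha+2a+2}$ has norm polynomial in $1/h$.

If $T_h\nu=v$, then $Q\nu=h(v-S_h\nu)$. Elliptic regularity gives

$$\|\nu\|_{H^{\alpha+2}}\le Ch^{-C}\big(\|v\|_{H^{\alpha+2a+2}}+\|\nu\|_{H^\alpha}\big).$$

Starting from (14) and iterating, we find that $\nu$ is smooth. We also find that $\|T_h^{-1}v\|_\infty\le Ch^{-N_0}\|v\|_{H^{\alpha_0}}$ for some fixed $N_0$ and $\alpha_0$. Apply this bound to the remainder in (13), with $N\ge N_0+1$. ∎

Now let $\nu_c=T_h^{-1}(\mathbf 1_{M_c}-1/K)$, so that $\sum_c\nu_c=0$. Define $\mu(x,c)=-\nu_c(x)$ on $Z$. By Lemma 3, $\mu$ is smooth and has the stated asymptotics, so it is positive for small $h$. The weights

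$$w=\int_Z\mu(x,c)\,(\mathbf e_{y(x)}-\mathbf e_c)\otimes\Phi(x)$$

have components $w_c=\int_M\nu_c\Phi$. Their logits are therefore $\mathbf 1_{M_c}-1/K$, and all their margins equal $1$. This is Assumption 2.

**(b)** Let $A_{ij}$ be the average of $k$ over $M_i\times M_j$. By invariance, it is also the average of $k(x,\cdot)$ over $M_j$ for each $x\in M_i$. The matrix $A$ is the Gram matrix of the two class mean embeddings. These are linearly independent, because $\mathbf 1_{M_1}$ and $\mathbf 1_{M_2}$ belong to the RKHS. Hence $\det A>0$.

Here $G=2k$ within a class and $G=-2k$ between classes. So $\mu=\alpha_j/\operatorname{vol}M_j$ on $M_j$ solves the required equation, with

$$(\alpha_1,\alpha_2)=\frac{(A_{22}+A_{12},\ A_{11}+A_{12})}{2\det A}.$$

Both entries are positive because $A_{12}\ge0$. ∎

### A.4 Proof of Theorem 3

The functions $1$, $2m^*-1$ and $m^*+g$, for $g\ge0$ in $\mathcal H$, are all feasible for the problem defining $m^*$. Optimality therefore gives

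$$\langle m^*,m^*-1\rangle=0,\qquad\langle m^*,g\rangle\ge0\quad(g\ge0).\tag{15}$$

It follows that $\langle m^*,g\rangle\ge\|m^*\|^2\min_Zg$ for every $g\in\mathcal H$.

The loss $L$ is convex and smooth, uniformly in the training set. For small $\eta$, the standard gradient descent inequality states that for every $g\in\mathcal H$,

$$2\eta t\,\big(L(m_t)-L(g)\big)+\|m_t-g\|^2\le\|g\|^2 .$$

Take $g=s_tm^*$, for which $L(g)\le Ke^{-s_t}$. Using $1+\eta t\le e^{s_t}\le1+2\eta t$ and $L(m_t)\le\log K$, we get

$$\|m_t\|\le C(1+s_t),\qquad L(m_t)\le C(1+s_t)^2e^{-s_t}.\tag{16}$$

Fix $\theta>0$. By (16) and the Hölder embedding, $Z$ has a finite partition into pieces of positive volume, on each of which every $m_t$ oscillates by at most $\theta(1+s_t)$. With probability tending to one, each piece contains at least $n/C_\theta$ sample pairs $(x_i,c)$. At each time, one of these pairs satisfies $\log(1+e^{-m_t(x_i,c)})\le C_\theta L(m_t)$. Together with (16), this gives

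$$\min_Zm_t\ge(1-2\theta)s_t-C_\theta\qquad\text{for all }t.\tag{17}$$

Now put $u_t=m_t-s_tm^*$, so that $u_{t+1}=u_t-\epsilon_t(e^{s_t}\nabla L(m_t)+m^*)$. We bound the three terms in the expansion of $\|u_{t+1}\|^2-\|u_t\|^2$.

- Each wrong-class probability is at most $e^{-m_t}\le e^{-s_t-u_t}$. Hence $-\langle e^{s_t}\nabla L(m_t),u_t\rangle\le K\sup_{r\ge0}re^{-r}\le K$.
- By (15) and (17), $-\langle m^*,u_t\rangle\le\|m^*\|^2(2\theta s_t+C_\theta)$.
- Since $\|\nabla L\|\le CL$, (16) bounds the squared step by $C\epsilon_t^2(1+s_t)^4\le C\epsilon_t$.

Summation gives $\|u_t\|^2\le C\theta s_t^2+C_\theta s_t$. Since $\theta$ is arbitrary, $m_t/s_t\to m^*$ uniformly, in probability. Finally, $s_t\sim\log t$, and $-\log\ell_t=\min_cm_t(\cdot,c)+O(1)$ once all margins are nonnegative. ∎

**The alternative for two classes.** Let $K=2$ and $k\ge0$. By (15), $\langle m^*,\cdot\rangle$ is integration against a nonnegative measure carried by $\{m^*=1\}$. This set meets both classes, since otherwise $m^*$ would be nonpositive on one of them. So if $m^*$ is constant on each class, then $m^*\equiv1$, and (1) holds with this measure in place of $\mu$.

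**An example of failure.** Use the Laplace kernel in the plane. Let class 1 consist of two concentric circles of radii $r_0$ and $1$, and let class 2 be the concentric circle of radius $h+2$. Write $U_r(x)$ for the average of $k(x,\cdot)$ over the circle of radius $r$.

If $m^*\equiv1$, averaging the measure above over rotations gives

$$f_1-f_2=\alpha_0U_{r_0}+\alpha_1U_1-\alpha_2U_{h+2},$$

with nonnegative coefficients that are not all zero.

Up to $O(h^{-2})$, the function $U_1$ equals $1-1/h$ at the origin and $1-4/(\pi h)$ on the unit circle. So for large $h$ and then small $r_0$, both $U_1$ and $U_{r_0}$ are strictly larger at radius $r_0$ than at radius $1$. The same holds for $-U_{h+2}$, because $e^{-|x|/h}$ is strictly subharmonic for $|x|>h$. Thus $f_1-f_2$ is not constant on class 1, a contradiction. By the alternative above, $m^*$ is non-constant on some class, and by symmetry that class is class 1.
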